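\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prn}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{obs}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\UU}{\mathbb U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Boundary Damping Makes Port-Hamiltonian Primal-Dual Gradient Dynamics Converge for Nonlinear and Nonconvex Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual gradient algorithm for an optimal control problem is a hyperbolic system in physical and algorithmic time. Its convergence theory requires linear dynamics and a convex cost, because the cost is the only source of dissipation. We show that both requirements can be removed by connecting an $n$-dimensional resistor-capacitor element to the terminal boundary, where $n$ is the state dimension. The interior equations are unchanged, and the Lagrangian may remain strictly concave in infinitely many primal directions. For nonlinear systems with nonconvex costs and convex control constraints, and for suitable constant weights, we prove global existence, a dissipation inequality, and convergence of the optimality residual to zero. Any admissible control can serve as the initial guess. For control-affine systems with a cost that is strongly convex in the control alone, and for almost every initial state of the plant, each of these trajectories converges exponentially to a Pontryagin extremal, and the stable extremals are exactly the local minimizers. Without the boundary element, a unique global minimizer can be unstable for every choice of weights. Finally, we give an explicit parallel-in-time discretization that satisfies the dissipation inequality uniformly in the mesh.
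\end{abstract}

\section{Introduction}

Model Predictive Control asks for the repeated solution of optimal control problems under a time limit. An optimizer that can be stopped at any moment, and then returns a usable control, is therefore valuable \cite{Scokaert}. One candidate is the primal-dual gradient algorithm of Arrow, Hurwicz and Uzawa \cite{AHU}. Gernandt and Schaller \cite{GS} showed that, for linear systems with convex cost, it is an infinite-dimensional monotone port-Hamiltonian system, and they proved convergence under strong convexity. Van der Schaft \cite{vdS} wrote it as a system of partial differential equations and proposed to obtain suboptimal controllers by discretizing them. Iftime and van der Schaft \cite{IS} proved well-posedness, and convergence of relatively compact orbits, for strictly convex costs. They also showed that a global exponential estimate can fail.

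These results rest on monotonicity, which is lost when the plant is nonlinear. For $\dot x=f(x,u)$ with running cost $K$, the damping of the state variable is $K_{xx}+\sum_ip_i(f_i)_{xx}$, and this matrix need not be nonnegative even for convex $K$. Negative damping can make the optimal solution unstable for all weights (Example \ref{ex:lossless}).

The usual remedies convexify the Lagrangian. One penalizes all constraints, as in the augmented Lagrangian flows that begin with the chapter of Arrow and Solow in \cite{AHU}; see \cite{SPPID} for a recent local result with nonlinear constraints. Alternatively, one adds a proximal term in all primal variables \cite{Bertsekas,Zhang}; see also \cite{VC}. In optimal control both are modifications of infinite rank. The first makes the state equation of the optimizer parabolic, and the second doubles the distributed primal variables.

In this paper we show that convexification is unnecessary. State and costate errors travel as waves along the physical time axis, so they can be absorbed at one endpoint. We add the single term $\frac12|x(T)-w|^2$, with a new decision variable $w\in\R^n$. Relative to \cite{GS,vdS,IS}, the contributions are the following.
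\begin{itemize}
\item For nonlinear dynamics, nonconvex costs and convex control constraints, we prove global well-posedness and a dissipation inequality (Theorem \ref{thm:wp}), and decay of the optimality residual (Proposition \ref{prn:res}). At every algorithmic time, the storage functional bounds the true cost of the current control.
\item Under a Legendre condition, and for almost every $x_0$, we prove exponential convergence to a single Pontryagin extremal and characterize the stable extremals (Theorem \ref{thm:main}). Neither compactness of orbits nor a second-order sufficient condition is assumed.
\item We give an explicit scheme that inherits the dissipation inequality with mesh-independent constants (Theorem \ref{thm:disc}). Schemes preserving the structure of the optimizer were proposed as future work in \cite{IS}.
\end{itemize}

The ingredients have precedents. The boundary variables of the optimizer were identified in \cite[Remark 3.3]{vdS}. Auxiliary variables are used in \cite{HL} to damp finite-dimensional convex-concave flows. Boundary damping and weighted energies are standard for hyperbolic and port-Hamiltonian systems \cite{BC,JZ}. Our storage functional is the Lagrangian plus a quadratic form in its gradient. This construction goes back to Brayton and Moser \cite{BM}, and it is also used for one-shot methods, where a contractive state solver is assumed \cite{HG}. What is new, to our knowledge, is that a boundary element of finite dimension can replace convexity of the Lagrangian.

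\smallskip\noindent
\textbf{Notation.} Dots are derivatives in physical time $t\in[0,T]$, and primes are derivatives in algorithmic time $\tau\ge0$. The Euclidean norm and its induced matrix norm are written $|\cdot|$. The symbols $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(0,T)$, and $\|\cdot\|_\infty$ is the supremum norm. For a closed convex set $\UU\subset\R^m$, $\Pi$ is the projection onto $\UU$ and $\cN(u)$ is the normal cone at $u$. Both act pointwise on functions. Constants $C,C_0,C_1,C_2$ depend only on $T$ and on the number $a$ in Assumption \ref{ass:1}. Constants $c$ may depend on all data. Both $C$ and $c$ may change from line to line.

\section{Preliminaries}

\subsection{The optimizer dynamics with a boundary port}

Let $T>0$ and $x_0\in\R^n$. Let $\UU\subset\R^m$ be nonempty, closed and convex, and put $\cU:=\{u\in L^2(0,T;\R^m):u(t)\in\UU\text{ a.e.}\}$. Consider
\begin{equation}\label{eq:ocp}
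\min_{u\in\cU}\ \cJ(u):=\int_0^TK(x_u,u)\,dt,\qquad \dot x_u=f(x_u,u),\quad x_u(0)=x_0 .
\end{equation}
The following assumption holds throughout.

\begin{ass}\label{ass:1}
The functions $f$ and $K$ are $C^1$ on $\R^n\times\R^m$. There are $a,L_K>0$ and $L_f\ge0$ such that, on $\R^n\times\UU$, we have $K\ge0$ and $|Df|\le a$, the Jacobian $Df$ is $L_f$-Lipschitz, and $\nabla K$ is $L_K$-Lipschitz.
\end{ass}

\begin{obs}\label{rem:cutoff}
Suppose that $\UU$ is compact, that $f,K$ are $C^2$, and that all admissible trajectories stay in an open ball. Choose $\pi\in C_c^\infty(\R^n;\R^n)$ equal to the identity on that ball. Replacing $x$ by $\pi(x)$ in $f$ and $K$, and adding a constant to $K$, gives an equivalent problem that satisfies Assumption \ref{ass:1}.
\end{obs}

Let $H^{\rm opt}(x,u,p):=p^\top f(x,u)+K(x,u)$. The costate $p_u$ solves $\dot p=-H^{\rm opt}_x(x_u,u,p)$, $p(T)=0$. We call $u\in\cU$ an \emph{extremal} if $-H_u^{\rm opt}(x_u,u,p_u)\in\cN(u)$. This is the first-order necessary condition for \eqref{eq:ocp}.

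Fix $\eps,\gamma>0$. We use the scaled costate $q=\eps p$ and define
\begin{align*}
H(x,u,q)&:=q^\top f(x,u)+\eps K(x,u),\\
\cL(\xi)&:=\int_0^T\bigl[H(x,u,q)-q^\top\dot x\bigr]dt+\tfrac12|x(T)-w|^2,\qquad \xi=(x,q,u,w).
\end{align*}
The last term vanishes when it is minimized over $w$, so it does not change the problem. Gradient descent in $(x,u,w)$ and ascent in $q$ give the \emph{optimizer dynamics}
\begin{equation}\label{eq:flow}
\begin{aligned}
x'&=-\dot q-H_x(x,u,q), &\qquad u'&\in-\gamma H_u(x,u,q)-\cN(u),\\
q'&=-\dot x+f(x,u), & w'&=\gamma\,q(T),\\
x(0)&=x_0, & q(T)&=x(T)-w .
\end{aligned}
\end{equation}
For $f=Ax+Bu$ and $\UU=\R^m$, the equations for $(x,u,p)$ are those of \cite{vdS,IS}, with weights $X=\eps^{-1}I$, $U=(\eps\gamma)^{-1}I$ and $P=\eps I$. Only the lossless condition $p(T)=0$ has been replaced. The power passing through $t=T$ is now
\[
x(T)^\top q(T)=\frac{d}{d\tau}\frac{|w|^2}{2\gamma}+|q(T)|^2 ,
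\]
which is the balance of a capacitor and a unit resistor in series.

The state space is $\cX:=L^2\times L^2\times L^2\times\R^n$, with
\[
\|\xi\|_W^2:=\|x\|^2+\|q\|^2+\gamma^{-1}\bigl(\|u\|^2+|w|^2\bigr).
\]
We also use $\cX_1:=H^1\times H^1\times L^2\times\R^n$, with norm $\|\cdot\|_1$, and the domain
\[
D:=\{\xi\in\cX_1:\ u\in\cU,\ x(0)=x_0,\ q(T)=x(T)-w\}.
\]
A \emph{strong solution} is a locally Lipschitz map $\xi:[0,\infty)\to\cX$ with values in $D$ that satisfies \eqref{eq:flow} for a.e.\ $\tau$. For $u\in\cU$ put
\[
\xi[u]:=(x_u,\eps p_u,u,x_u(T))\in D .
\]
By Gronwall's inequality, $u\mapsto\xi[u]$ is continuous from $\cU$ to $\cX_1$. The equilibria of \eqref{eq:flow} are exactly the points $\xi[u]$ with $u$ an extremal.

\subsection{Functional analytic tools}

\begin{thm}[{\cite[Theorem 3.17]{Brezis}, \cite[Theorems 4.5 and 4.6]{Barbu}}]\label{thm:brezis}
Let $\mathcal A$ be maximal monotone on a Hilbert space, let $\mathcal B$ be globally Lipschitz, and let $\xi_0\in D(\mathcal A)$. Then $\xi'\in-\mathcal A\xi-\mathcal B\xi$, $\xi(0)=\xi_0$, has a unique locally Lipschitz solution on $[0,\infty)$. For every $\tau\ge0$, $\xi(\tau)\in D(\mathcal A)$, and the right derivative exists and satisfies the inclusion.
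\end{thm}

The next statement combines Rademacher's theorem with the area formula.

\begin{thm}[{\cite[Sections 3.1 and 3.3]{EG}}]\label{thm:sard}
Let $\Psi:\R^n\to\R^n$ be locally Lipschitz, and let $Z$ be the set of points at which $\Psi$ is not differentiable or $D\Psi$ is singular. Then $\Psi(Z)$ has Lebesgue measure zero.
\end{thm}

\section{Well-posedness and dissipation}

\subsection{The storage functional}

For $\xi\in D$, the defects of the costate and state equations are
\[
\eta(\xi)=(y,r):=\bigl(-\dot q-H_x(x,u,q),\ -\dot x+f(x,u)\bigr).
\]
Along a solution, $\eta=(x',q')$. Define
\[
\phi(t):=\frac{e^{2at}-1}{2(e^{2aT}-1)},\qquad \kappa:=\frac{a}{2(e^{2aT}-1)},\qquad E(\eta):=\tfrac12\|\eta\|^2-\int_0^T\phi\,y^\top r\,dt .
\]
Then $\phi(0)=0$, $\phi(T)=\frac12$, $\frac12\dot\phi-a\phi=\kappa$, and $\frac14\|\eta\|^2\le E(\eta)\le\frac34\|\eta\|^2$.

The first lemma shows that boundary damping gives decay of the whole distributed state. Its coefficient $A$ may vary arbitrarily in both times, which will allow us to use it along nonlinear trajectories.

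\begin{lemma}\label{lem:wave}
Let $\eta=(y,r)$ be locally Lipschitz in $\tau$ with values in $L^2$, with $\eta(\tau)\in H^1$, and suppose that
\[
y'=-\dot r-A^\top r+g_1,\quad r'=-\dot y+Ay+g_2,\quad y(0)=0,\quad r(T)=y(T)-\omega ,
\]
where $|A(t,\tau)|\le a$. Then, with $g=(g_1,g_2)$, for a.e.\ $\tau$,
\[
E(\eta)'\le-\kappa\|\eta\|^2+\tfrac12|\omega|^2+\tfrac32\|\eta\|\,\|g\| .
\]
\end{lemma}

\begin{proof}
We have $E(\eta)'=\ip{y-\phi r}{y'}+\ip{r-\phi y}{r'}$. After integration by parts, the terms containing $\dot y$ and $\dot r$ equal
\[
-y(T)^\top r(T)+\tfrac14|\eta(T)|^2-\tfrac12\int_0^T\dot\phi\,|\eta|^2dt ,
\]
and $-y(T)^\top r(T)=\frac12|\omega|^2-\frac12|\eta(T)|^2$. The terms containing $A$ equal $\int\phi\,(r^\top Ar-y^\top Ay)\,dt\le\int a\phi|\eta|^2dt$. Those containing $g$ are at most $\frac32\|\eta\|\|g\|$.
\end{proof}

We shall use the following expansion three times. Let $\xi\in D$, and let $\tilde\xi\in\cX_1$ satisfy $\tilde x(0)=x_0$ and $\tilde u\in\cU$. Write $\Delta\xi=\tilde\xi-\xi$ and $z=(x,u)$. Integrating $q^\top\Delta\dot x$ by parts and using $q(T)=x(T)-w$ gives
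\begin{equation}\label{eq:taylor}
\begin{aligned}
\cL(\tilde\xi)-\cL(\xi)={}&-\ip y{\Delta x}+\ip r{\Delta q}+\ip{H_u}{\Delta u}-q(T)^\top\Delta w\\
&-\ip{\Delta q}{\Delta\dot x}+\tfrac12|\Delta x(T)-\Delta w|^2+\mathcal R,\\
|\mathcal R|\le{}&\tfrac12\bigl(L_f\|q\|_\infty+\eps L_K\bigr)\|\Delta z\|^2+a\|\Delta q\|\,\|\Delta z\| .
\end{aligned}
\end{equation}
Here $y$, $r$ and $H_u$ are evaluated at $\xi$. For $\Lambda>0$, define the \emph{storage functional} $V$ and a comparison functional $M$ on $D$ by
\[
V(\xi):=\cL(\xi)+\Lambda E(\eta(\xi)),\qquad M(\xi):=\eps\int_0^TK(x,u)\,dt+|q(T)|^2+\|\eta(\xi)\|^2 .
\]
Both are continuous in $\cX_1$, and $V(\xi[u])=\eps\cJ(u)$.

\begin{prn}\label{prn:comp}
Let $C_0:=(1+3T)e^{2aT}$. There is $\Lambda_0=\Lambda_0(a,T)$ such that, for $\Lambda\ge\Lambda_0$, $\eps L_K\le1$ and $\xi\in D$,
\begin{equation}\label{eq:comp}
\|q\|_\infty^2\le C_0M(\xi),\qquad \tfrac14M(\xi)\le V(\xi)\le\Lambda M(\xi).
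\end{equation}
If moreover $L_f\|q\|_\infty\le1$, then $\eps\cJ(u)\le V(\xi)$.
\end{prn}

\begin{proof}
From $0\le K(x-K_x/L_K,u)\le K(x,u)-|K_x|^2/(2L_K)$ we obtain $\|\eps K_x\|^2\le2\eps\int K\,dt$. Gronwall's inequality for $\dot q=-y-f_x^\top q-\eps K_x$ gives
\[
\|q\|_\infty\le e^{aT}\bigl(|q(T)|+\sqrt T\|y\|+\sqrt T\|\eps K_x\|\bigr),
\]
and the first inequality follows by Cauchy-Schwarz. Next,
\[
\cL=\eps\int_0^TK\,dt+\tfrac12|q(T)|^2+\ip qr,\qquad |\ip qr|\le\tfrac14M+TC_0\|\eta\|^2 .
\]
This proves the bounds on $V$ for $\Lambda\ge4TC_0+2$.

For the last claim take $\tilde\xi=(x_u,q,u,w)$ in \eqref{eq:taylor}. Gronwall's inequality gives $\|x_u-x\|_\infty\le\sqrt Te^{aT}\|r\|$. Hence $\eps\cJ(u)\le\cL(\tilde\xi)\le\cL(\xi)+C\|\eta\|^2$, which is at most $V(\xi)$ when $\Lambda\ge4C$.
\end{proof}

We now fix the constants
\begin{gather*}
\sigma:=\min\Bigl\{1,\frac\kappa6\Bigr\},\qquad C_1:=\max\Bigl\{\frac12,\frac{9(1+a)^2}{4\kappa}\Bigr\},\qquad \Lambda:=\max\Bigl\{\Lambda_0,\frac3\kappa\Bigr\},\\
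\delta:=\min\Bigl\{\frac{\sigma^2}{64C_0},\frac1{2\Lambda C_1}\Bigr\}\le\frac\sigma2 .
\end{gather*}
They depend only on $a$ and $T$. Our condition on the weights, and our set of initial values, are
\begin{equation}\label{eq:tuning}
\eps L_K\le\delta,\qquad\gamma\le\delta,\qquad \Omega:=\{\xi\in D:\ L_f^2\,V(\xi)\le\delta\}.
\end{equation}
For linear dynamics $L_f=0$, so $\Omega=D$. In general, \eqref{eq:comp} gives
\begin{equation}\label{eq:qsmall}
L_f\|q\|_\infty\le\sigma/4\qquad\text{on }\Omega .
\end{equation}

\subsection{Global solutions and the dissipation inequality}

\begin{thm}\label{thm:wp}
Assume \eqref{eq:tuning}. For every $\xi_0\in\Omega$, the system \eqref{eq:flow} has a unique strong solution with $\xi(0)=\xi_0$. It stays in $\Omega$, and $(x,q)$ is continuous in $\tau$ in the supremum norm. For $0\le\tau_1\le\tau_2$,
\begin{equation}\label{eq:diss}
V(\xi(\tau_2))+\frac12\int_{\tau_1}^{\tau_2}\|\xi'\|_W^2\,d\tau\le V(\xi(\tau_1)).
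\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: a truncated equation.} On $D$ define $\mathcal A\xi:=(\dot q,\dot x,\cN(u),-\gamma q(T))$. For two points of $D$,
\[
\ip{\Delta\dot q}{\Delta x}+\ip{\Delta\dot x}{\Delta q}-\Delta w^\top\Delta q(T)=|\Delta q(T)|^2\ge0 ,
\]
so $\mathcal A$ is monotone on $\cX$. In the inclusion $\xi+\mathcal A\xi\ni g$, the control component is solved by projection. The linear differential equations for $(x,q)$ have one solution for each value of $q(0)$. The terminal condition and the equation for $w$ then form a square affine system for $(q(0),w)\in\R^{2n}$. By the identity above its homogeneous part is injective, so it is solvable. Thus $\mathcal A$ is maximal monotone.

Let $\chi$ be the projection onto the ball of radius $R:=\sigma/(2L_f)$ in $\R^n$, with $R=\infty$ if $L_f=0$. By Assumption \ref{ass:1},
\[
\mathcal B\xi:=\bigl(H_x(x,\Pi u,\chi q),\,-f(x,\Pi u),\,\gamma H_u(x,\Pi u,\chi q),\,0\bigr)
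\]
is globally Lipschitz on $\cX$. Let $\xi$ be the solution given by Theorem \ref{thm:brezis}. The equations show that $(x,q)$ is locally bounded in $H^1$. Since it is continuous in $L^2$, it is weakly continuous in $H^1$ and continuous in the supremum norm. Let $[0,\bar\tau)$ be the maximal interval on which $\|q\|_\infty<R$. It is nonempty by \eqref{eq:qsmall}, and $\xi$ solves \eqref{eq:flow} there. Steps 2 and 3 take place on this interval.

\emph{Step 2: the defects.} Consider two points $(z,q)$ and $(\tilde z,\tilde q)$ with $z,\tilde z\in\R^n\times\UU$ and $|q|,|\tilde q|\le R$. Put $[A\ B]:=\int_0^1Df(z+s\Delta z)\,ds$. Then
\[
\Delta(f_x^\top q)=A^\top\Delta q+(f_x(\tilde z)-A)^\top\tilde q+(A-f_x(z))^\top q ,
\]
and both matrices in parentheses have norm at most $\frac12L_f|\Delta z|$. Since $\eps L_K\le\sigma/2$,
\begin{equation}\label{eq:mv}
\Delta f=A\Delta x+B\Delta u,\qquad|\Delta H_x-A^\top\Delta q|\le\sigma|\Delta z|,\qquad|A|,|B|\le a .
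\end{equation}
Write the difference quotient $(\xi(\tau+h)-\xi(\tau))/h$ as $(\eta^h,v^h,\omega^h)$, where $\eta^h$ collects the first two components. By \eqref{eq:mv}, Lemma \ref{lem:wave} applies to $\eta^h$ with $\|g\|\le\sigma\|\eta^h\|+(1+a)\|v^h\|$. Young's inequality gives
\[
E(\eta^h)'\le-\tfrac\kappa2\|\eta^h\|^2+C_1\bigl(\|v^h\|^2+|\omega^h|^2\bigr).
\]
Integrate and let $h\downarrow0$. The quotients are locally bounded and converge for every $\tau$, by Theorem \ref{thm:brezis}. With $\eta=\eta(\xi(\tau))$ we obtain
\begin{equation}\label{eq:Ebal}
E(\eta)\Big|_{\tau_1}^{\tau_2}\le\int_{\tau_1}^{\tau_2}\Bigl[-\tfrac\kappa2\|\eta\|^2+C_1\bigl(\|u'\|^2+|w'|^2\bigr)\Bigr]d\tau .
\end{equation}

\emph{Step 3: the Lagrangian.} Apply \eqref{eq:taylor} with $\tilde\xi=\xi(\tau+h)$, and note that $|\Delta x(T)|^2=2\ip{\Delta x}{\Delta\dot x}$. All terms are $O(h)$, locally uniformly in $\tau$, so $\cL(\xi(\cdot))$ is locally Lipschitz. At a point where $\xi$ is differentiable, the second line of \eqref{eq:taylor} is $o(h)$, because $\Delta\xi/h$ converges strongly and $\Delta\dot x\rightharpoonup0$.

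The vector $\nu:=-u'-\gamma H_u\in\cN(u)$ satisfies $\ip\nu{u(\tau\pm h)-u(\tau)}\le0$. Hence $\ip\nu{u'}=0$, and for a.e.\ $\tau$,
\begin{equation}\label{eq:Lbal}
\cL(\xi)'=-\|y\|^2+\|r\|^2-\gamma^{-1}\bigl(\|u'\|^2+|w'|^2\bigr).
\end{equation}

\emph{Step 4: removal of the truncation.} Integrate \eqref{eq:Lbal} and add $\Lambda$ times \eqref{eq:Ebal}. Since $\Lambda\kappa\ge3$ and $\Lambda C_1\le1/(2\gamma)$, this gives \eqref{eq:diss} on $[0,\bar\tau)$. So $\xi(\tau)\in\Omega$ on this interval. If $L_f>0$, then $\|q\|_\infty\le R/2$ by \eqref{eq:qsmall}, and continuity forces $\bar\tau=\infty$. If $L_f=0$, there was no truncation.

For any strong solution, $x'$ and $q(T)=w'/\gamma$ are locally essentially bounded in $\tau$. By Gronwall's inequality in $t$, so is $\|q\|_\infty$. On a bounded interval, two strong solutions therefore solve the same truncated equation, with a sufficiently large radius. Uniqueness follows from Theorem \ref{thm:brezis}.
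\end{proof}

Together with Proposition \ref{prn:comp} and \eqref{eq:qsmall}, the theorem shows that the algorithm can start from any control and can be stopped at any time.

\begin{cor}\label{cor:any}
Let $u^0\in\cU$ be arbitrary, and let $\gamma\le\delta$ and $\eps\max\{L_K,L_f^2\cJ(u^0)\}\le\delta$. Then $\xi[u^0]\in\Omega$, and the solution starting there satisfies
\[
u(\tau)\in\cU,\qquad\cJ(u(\tau))\le\eps^{-1}V(\xi(\tau))\le\cJ(u^0),\qquad\tau\ge0 .
\]
\end{cor}

If $\UU$ is compact, one value of $\eps$ serves for all $u^0$. The initial state and costate need not be exact, since $\Omega$ contains every $\xi\in D$ with $\Lambda L_f^2M(\xi)\le\delta$.

\section{Convergence}

\subsection{Decay of the optimality residual}

Define the \emph{residual} $\varrho\ge0$ on $D$ by
\[
\varrho(\xi)^2:=\|\eta(\xi)\|^2+|q(T)|^2+\|u-\Pi(u-H_u)\|^2 .
\]
It is continuous in $\cX_1$ and vanishes exactly at the equilibria. Along a solution we abbreviate $\varrho(\xi(\tau))$ and $V(\xi(\tau))$ to $\varrho(\tau)$ and $V(\tau)$.

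\begin{prn}\label{prn:res}
Every solution in Theorem \ref{thm:wp} satisfies
\begin{align}
\varrho(\tau)^2&\le\gamma^{-1}\|\xi'(\tau)\|_W^2 &&\text{for a.e. }\tau,\label{eq:r1}\\
\varrho(\tau)^2&\le C\bigl(\varrho(s)^2+V(s)-V(\tau)\bigr) &&\text{for }0\le s\le\tau\le s+1,\label{eq:r2}\\
\varrho(\tau)^2&\le C\gamma^{-1}\bigl(V(\tau-1)-V(\tau)\bigr) &&\text{for }\tau\ge1.\label{eq:r3}
\end{align}
In particular, $\int_0^\infty\varrho^2\,d\tau\le2V(\xi_0)/\gamma$, and $\varrho(\tau)\to0$ as $\tau\to\infty$.
\end{prn}

\begin{proof}
The control equation gives $u=\Pi(u-H_u-u'/\gamma)$, so $\|u-\Pi(u-H_u)\|\le\|u'\|/\gamma$. Together with $q(T)=w'/\gamma$ and $\gamma\le1$, this proves \eqref{eq:r1}.

Let $\theta:=2(V(s)-V(\tau))$. By \eqref{eq:diss}, $\|\xi(\tau)-\xi(s)\|_W^2\le\theta$. By \eqref{eq:Ebal}, $\|\eta(\tau)\|^2\le3\|\eta(s)\|^2+4C_1\theta$. The increments of the other two terms of $\varrho$ between $s$ and $\tau$ are controlled by
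\[
\Delta q(T)=\int_0^T(\Delta f-\Delta r)\,dt-\Delta w,\qquad\|\Delta H_u\|\le\sigma\|\Delta z\|+a\|\Delta q\| .
\]
This proves \eqref{eq:r2}. Integrating \eqref{eq:r2} over $s\in[\tau-1,\tau]$ and using \eqref{eq:r1} and \eqref{eq:diss} gives \eqref{eq:r3}. The last claims follow because $V$ is nonnegative and nonincreasing.
\end{proof}

\subsection{Exponential convergence to a Pontryagin extremal}

So far no convexity of $K$ has been used. To obtain convergence of the trajectory itself, we add a Legendre condition.

\begin{ass}\label{ass:2}
There is $\mu>0$ such that, for every $x$, the map $f(x,\cdot)$ is affine and $K(x,\cdot)$ is $\mu$-strongly convex on $\UU$.
\end{ass}

This assumption is preserved by the cutoff in Remark \ref{rem:cutoff}. It imposes no convexity in $x$, and $\cJ$ may have several local minima. For instance, both assumptions hold for the pendulum $f=(x_2,\,u-\sin x_1)$ with $K=1+\cos x_1+\frac12(x_2^2+u^2)$ and any closed interval $\UU$.

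Under Assumption \ref{ass:2}, $H^{\rm opt}(x,\cdot,p)$ has a unique minimizer $\hat u(x,p)$ on $\UU$. The extremals are then exactly the controls that satisfy Pontryagin's minimum principle. Comparing the variational inequalities at two points gives
\[
\mu|\hat u(x_1,p_1)-\hat u(x_2,p_2)|\le(L_K+L_f|p_1|)\,|x_1-x_2|+a|p_1-p_2| .
\]
Thus $\hat u$ is locally Lipschitz. Taking $(x_1,p_1)=0$ shows that it has linear growth. The same two properties follow for
\[
G(x,p):=\bigl(f(x,\hat u(x,p)),\,-H^{\rm opt}_x(x,\hat u(x,p),p)\bigr).
\]
For each $\zeta\in\R^n$, the equation $(\dot x,\dot p)=G(x,p)$ therefore has a unique solution $(x^\zeta,p^\zeta)$ on $[0,T]$ with terminal value $(\zeta,0)$. Put
\[
\xi^\zeta:=\bigl(x^\zeta,\eps p^\zeta,\hat u(x^\zeta,p^\zeta),\zeta\bigr)\in\cX_1,\qquad\Psi(\zeta):=x^\zeta(0).
\]
Both depend on $\zeta$ in a locally Lipschitz way, and the equilibria are the points $\xi^\zeta$ with $\Psi(\zeta)=x_0$.

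We call $x_0$ \emph{regular} if $\Psi$ has an invertible derivative at every point of $\Psi^{-1}(x_0)$. This property does not involve $\eps$ or $\gamma$. By Theorem \ref{thm:sard}, almost every $x_0\in\R^n$ is regular. The main result is as follows.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:1} and \ref{ass:2} and condition \eqref{eq:tuning} hold.
\begin{enumerate}
\item[(i)] For every $x_0$ and every $\xi_0\in\Omega$, the distance in $\cX_1$ from $\xi(\tau)$ to the set of equilibria tends to zero.
\item[(ii)] Let $x_0$ be regular. For every $\xi_0\in\Omega$ there are an extremal $u_\star$ and constants $c,\alpha>0$ such that
\[
\|\xi(\tau)-\xi[u_\star]\|_1\le c\,e^{-\alpha\tau},\qquad\tau\ge0 .
\]
\item[(iii)] Let $x_0$ be regular, and let $u_\star$ be an extremal with $\eps L_f^2\cJ(u_\star)<\delta$. If $u_\star$ is an $L^2$-local minimizer of $\cJ$ on $\cU$, then $\xi[u_\star]$ is asymptotically stable in $(D,\|\cdot\|_1)$. Otherwise it is unstable.
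\end{enumerate}
\end{thm}

The proof uses the following lemma to reduce the question to the curve $x(T,\tau)$ in $\R^n$.

\begin{lemma}\label{lem:shoot}
Under the hypotheses of Theorem \ref{thm:main}, for every $b>0$ there is $c$ with the following property. If $\xi\in\Omega$, $V(\xi)\le b$ and $\varrho(\xi)\le1$, then $\zeta:=x(T)$ satisfies
\[
|\zeta|\le c,\qquad\|\xi-\xi^\zeta\|_1+|\Psi(\zeta)-x_0|\le c\,\varrho(\xi).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:comp}, $p:=q/\eps$ satisfies $\|p\|_\infty\le c$. Fix $t$ and put $F:=H_u(x,\cdot,q)$, $\hat u:=\hat u(x,p)$ and $e:=u-\Pi(u-F(u))$. Then $e-F(u)\in\cN(u-e)$ and $-F(\hat u)\in\cN(\hat u)$, so
\[
\bigl(e-F(u)+F(\hat u)\bigr)^\top(u-e-\hat u)\ge0 .
\]
The map $F$ is $\eps\mu$-strongly monotone and $\eps L_K$-Lipschitz on $\UU$. Hence $\eps\mu|u-\hat u|\le(1+\eps L_K)|e|$, and therefore $\|u-\hat u(x,p)\|\le c\varrho$. It follows that
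\[
\|(\dot x,\dot p)-G(x,p)\|\le c\varrho,\qquad|p(T)|+|w-\zeta|\le c\varrho .
\]
Since $G$ has linear growth and $p$ is bounded, Gronwall's inequality forward from $x(0)=x_0$ gives $\|x\|_\infty\le c$. So $(x,p)$ and $(x^\zeta,p^\zeta)$ lie in a fixed ball, on which $G$ and $\hat u$ are Lipschitz. Gronwall's inequality backward from $T$ gives $\|(x,p)-(x^\zeta,p^\zeta)\|_\infty\le c\varrho$. The bounds for the derivatives and for $u$ follow from the two Lipschitz properties, and evaluation at $t=0$ gives the bound for $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) By \eqref{eq:diss} and Proposition \ref{prn:res}, Lemma \ref{lem:shoot} applies for all large $\tau$. The continuous curve $\zeta(\tau):=x(T,\tau)$ is therefore bounded, with $\Psi(\zeta(\tau))\to x_0$ and $\|\xi(\tau)-\xi^{\zeta(\tau)}\|_1\to0$. Its set of limit points is a nonempty, compact and connected subset of $\Psi^{-1}(x_0)$. Continuity of $\zeta\mapsto\xi^\zeta$ proves (i).

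(ii) Let $\zeta_\star\in\Psi^{-1}(x_0)$ and $\xi_\star:=\xi^{\zeta_\star}$. By regularity there is $\beta>0$ such that $|\zeta-\zeta_\star|\le c|\Psi(\zeta)-x_0|$ whenever $|\zeta-\zeta_\star|\le\beta$. Thus $\zeta_\star$ is the only point of $\Psi^{-1}(x_0)$ in this ball. Moreover, every $\xi$ as in Lemma \ref{lem:shoot} satisfies
\begin{equation}\label{eq:eb}
\|\xi-\xi_\star\|_1\le c\,\varrho(\xi)\qquad\text{if }|x(T)-\zeta_\star|\le\beta .
\end{equation}
The connected limit set from (i) must then be a single point $\zeta_\star$. Consequently $\xi(\tau)\to\xi_\star$ in $\cX_1$, and $e(\tau):=V(\tau)-V(\xi_\star)$ decreases to zero.

Apply \eqref{eq:taylor} with $\tilde\xi=\xi_\star$. The control equation gives $\ip{H_u}{u-u_\star}\le\gamma^{-1}\|u'\|\,\|u-u_\star\|$. Using \eqref{eq:eb} and \eqref{eq:r1}, we obtain for a.e.\ large $\tau$
\[
e(\tau)\le c\bigl(\|\xi'\|_W\|\xi-\xi_\star\|_1+\|\xi-\xi_\star\|_1^2+\|\eta\|^2\bigr)\le c\,\|\xi'\|_W^2 .
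\]
By \eqref{eq:diss} and monotonicity of $e$, this implies $e(\tau)-e(\tau+1)\ge e(\tau+1)/(2c)$. So $e$ decays exponentially. Then so does $\varrho$, by \eqref{eq:r3}, and so does $\|\xi-\xi_\star\|_1$, by \eqref{eq:eb}. Since $\xi$ is locally bounded in $\cX_1$, the estimate extends to all $\tau\ge0$.

(iii) Put $\xi_\star:=\xi[u_\star]$. By the strict inequality in the hypothesis, $\Omega$ contains a neighbourhood of $\xi_\star$ in $D$.

Suppose that $u_\star$ is a local minimizer. Reduce $\beta$ so that $\cJ(u)\ge\cJ(u_\star)$ for all $u\in\cU$ with $\|u-u_\star\|\le\beta$. For $\xi_0$ near $\xi_\star$, consider the continuous function
\[
\ell(\tau):=|x(T,\tau)-\zeta_\star|+\|u(\tau)-u_\star\| .
\]
As long as $\ell\le\beta$, Proposition \ref{prn:comp} gives $V(\tau)\ge\eps\cJ(u(\tau))\ge V(\xi_\star)$. Then \eqref{eq:r2} with $s=0$, and \eqref{eq:r3}, give
\[
\varrho(\tau)^2\le c\bigl(\varrho(\xi_0)^2+V(\xi_0)-V(\xi_\star)\bigr).
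\]
The right-hand side tends to zero as $\xi_0\to\xi_\star$. By \eqref{eq:eb}, $\|\xi(\tau)-\xi_\star\|_1$ is then uniformly small, so $\ell$ never reaches $\beta$. This proves stability. Attractivity follows from \eqref{eq:eb} and $\varrho(\tau)\to0$.

If $u_\star$ is not a local minimizer, choose $u_k\to u_\star$ in $\cU$ with $\cJ(u_k)<\cJ(u_\star)$. Then $\xi[u_k]\to\xi_\star$ and $V(\xi[u_k])<V(\xi_\star)$. By (ii) and \eqref{eq:diss}, the solution from $\xi[u_k]$ converges to an equilibrium different from $\xi_\star$. Every such equilibrium has $|x(T)-\zeta_\star|>\beta$, so $\xi_\star$ is unstable.
\end{proof}

\subsection{Comparison with the lossless boundary condition}

The next example shows that tuning the weights cannot replace the boundary element.

\begin{exmp}\label{ex:lossless}
Take $n=m=1$, $T=1$, $x_0=0$, $\UU=\R$, $f(x,u)=u$ and $K(x,u)=k(x)+\frac12u^2$, where
\[
k(x)=1-\tfrac12x^2\quad(|x|\le1),\qquad k(x)=\tfrac12(2-|x|)^2\quad(|x|\ge1).
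\]
Assumptions \ref{ass:1} and \ref{ass:2} hold with $L_f=0$. Since $k+\frac12x^2$ is convex and $\|x_u\|^2\le\frac12\|u\|^2$, the functional $\cJ$ is strongly convex. Its minimizer and only extremal is $u_\star=0$. Near zero, $\Psi(\zeta)=\zeta\cos1$, so $x_0$ is regular.

Under \eqref{eq:tuning}, Theorem \ref{thm:main} shows that every strong solution of \eqref{eq:flow} converges exponentially to zero. This equilibrium is not a saddle point of $\cL$. The second variation in $x$ is $-\eps\|x\|^2+x(1)^2$, which is negative on a subspace of codimension one.

Now consider the dynamics of \cite{vdS,IS}, with arbitrary weights $X,U,P>0$. While $|x|\le1$ they read
\[
Xx'=-\dot p+x,\qquad Uu'=-p-u,\qquad Pp'=-\dot x+u,\qquad x(0)=p(1)=0 .
\]
Let $\lambda=(j+\frac12)\pi$ with $j\in\mathbb N$. There is a nonzero solution with $x$ proportional to $e^{s\tau}\sin\lambda t$, and with $u,p$ proportional to $e^{s\tau}\cos\lambda t$, whenever
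\[
(Xs-1)(PUs^2+Ps+1)+\lambda^2(Us+1)=0 .
\]
The three roots add up to $1/X-1/U$. Dividing by $\lambda^2$ shows that one of them tends to $-1/U$ as $j\to\infty$. So for all large $j$, another root has positive real part. The corresponding real solution tends to zero as $\tau\to-\infty$, and it solves the nonlinear equations as long as $|x|\le1$. Hence the optimal solution is unstable, with infinitely many growing modes, for every choice of $X,U,P$.
\end{exmp}

For convex problems that are strongly convex in the control, the restriction \eqref{eq:tuning} is not needed, and the estimate is uniform over initial values.

\begin{prn}\label{prn:convex}
Let $f=Ax+Bu$, let $\nabla K$ be $L_K$-Lipschitz on $\R^{n+m}$, and let $K-\frac\mu2|u|^2$ be convex for some $\mu>0$. For all $\eps,\gamma>0$, the system \eqref{eq:flow} has a unique equilibrium $\xi_\star$, and there are $c,\alpha>0$ such that
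\[
\|\xi(\tau)-\xi_\star\|_W\le c\,e^{-\alpha\tau}\|\xi_0-\xi_\star\|_W\qquad\text{for all }\xi_0\in D,\ \tau\ge0 .
\]
\end{prn}

\begin{proof}
See Appendix \ref{app:convex}.
\end{proof}

This applies to $K=\log\cosh x+\frac12u^2$, for which \cite[Example 3]{IS} shows that such an estimate fails with the lossless boundary condition.

\section{A dissipative discretization}

Let $h=T/N$. The unknowns are $x_k,q_k\in\R^n$ for $0\le k\le N$, $u_k\in\UU$ for $0\le k<N$, and $w\in\R^n$. The value $x_0$ is given, and $q_N=x_N-w$. In cell $k$, the functions $f$, $H$ and their derivatives are evaluated at $(x_k,u_k,q_{k+1})$. For $0\le k<N$ define $\eta_k=(y_k,r_k)$ by
\[
y_k:=-\frac{q_{k+1}-q_k}h-H_x,\qquad r_k:=-\frac{x_{k+1}-x_k}h+f .
\]
In \eqref{eq:flow}, the variable $x+q$ travels to the right and $x-q$ travels to the left. Upwinding with algorithmic step $\vartheta:=h/2$ gives the iteration
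\begin{equation}\label{eq:scheme}
\begin{aligned}
(x+q)^+_{k+1}&=(x+q)_{k+1}+\vartheta(y_k+r_k), &\qquad u_k^+&=\Pi(u_k-\vartheta\gamma H_u),\\
(x-q)^+_k&=(x-q)_k+\vartheta(y_k-r_k), & w^+&=w+\vartheta\gamma q_N ,
\end{aligned}
\end{equation}
for $0\le k<N$, completed by $x_0^+=x_0$ and $(x-q)_N^+=w^+$. All nodes are updated in parallel, from their nearest neighbours only.

For grid functions, $\sum$ means $\sum_{k=0}^{N-1}$ and $\|v\|^2:=h\sum|v_k|^2$. With $\phi_k:=\phi((k+1)h)$, put
\begin{align*}
\cL_h&:=\sum\bigl[hH-q_{k+1}^\top(x_{k+1}-x_k)\bigr]+\tfrac12|x_N-w|^2,\\
E_h(\eta)&:=\tfrac12\|\eta\|^2-h\sum\phi_k\,y_k^\top r_k,\\
\varrho_h^2&:=\|\eta\|^2+|q_N|^2+\|u-\Pi(u-H_u)\|^2 .
\end{align*}
The equation $\varrho_h=0$ is the Karush-Kuhn-Tucker system of the explicit Euler transcription of \eqref{eq:ocp}.

\begin{thm}\label{thm:disc}
There are $\Lambda_1,\delta_1,h_1>0$, depending only on $a$ and $T$, such that $V_h:=\cL_h+\Lambda_1E_h$ has the following property. If $h\le h_1$ and $\max\{\eps L_K,\gamma,L_f^2V_h(\xi)\}\le\delta_1$, then
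\[
0\le V_h(\xi^+)\le V_h(\xi)-\frac{\gamma h}4\,\varrho_h(\xi)^2 .
\]
Consequently, the iterates $\xi^i$ from such a point $\xi^0$ satisfy $\varrho_h(\xi^i)\to0$ and
\[
\min_{0\le i<j}\varrho_h(\xi^i)^2\le\frac{4V_h(\xi^0)}{\gamma T}\cdot\frac Nj,\qquad j\ge1 .
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:disc}.
\end{proof}

Assumption \ref{ass:2} is not needed here. If $\xi^0$ is obtained from any control by solving the discrete state and costate equations, with $w=x_N$, then $V_h(\xi^0)$ is $\eps$ times its discrete cost. A prescribed residual is therefore reached in $O(N)$ parallel iterations. This is also the order of the number of iterations that information needs to cross the grid.

\section{Conclusions and Outlook}

The dissipation needed by the primal-dual gradient algorithm can be supplied through one boundary port, instead of by convexity of the cost. This extends the port-Hamiltonian optimizer of \cite{GS,vdS,IS} to nonlinear plants with nonconvex costs and control constraints, and the mechanism survives explicit discretization.

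The results have limits. The limiting extremal need not be a global minimizer. For nonlinear plants, the initial defects must be small enough that $\xi_0\in\Omega$. Our constant $\delta$ decreases exponentially with $aT$, and state constraints are not covered. It remains open whether several ports, placed along the horizon, give constants that are independent of $T$.

\appendix
\section{Proofs}

\subsection{A proof of Proposition \ref{prn:convex}}\label{app:convex}

Since $L_f=0$, Step 1 of the proof of Theorem \ref{thm:wp} gives global solutions for all $\eps,\gamma>0$. The functional $\cJ$ is continuous and strongly convex, so there is exactly one extremal, and hence one equilibrium $\xi_\star$.

In this proof $(x,q,u,w)$ denotes $\xi-\xi_\star$, and $\Delta\nabla K=(\Delta K_x,\Delta K_u)$ is the corresponding difference of gradients. Put
\[
\mathcal D:=\ip{\Delta\nabla K}{(x,u)},\qquad d^2:=|q(T)|^2+\eps\mathcal D .
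\]
Convexity gives $\mathcal D\ge\mu\|u\|^2$. Cocoercivity of the Lipschitz gradient of a convex function gives $\mathcal D\ge\|\Delta K_x\|^2/L_K$. By the boundary identity in Step 1 and monotonicity of $\cN$, the shifted Hamiltonian $\mathcal H:=\frac12\|\xi-\xi_\star\|_W^2$ satisfies $\mathcal H'\le-d^2$.

Lemma \ref{lem:wave} applies to $(x,q)$, with $\omega=w$ and $g=(-\eps\Delta K_x,Bu)$. Thus
\[
E(x,q)'\le-\tfrac\kappa2\|(x,q)\|^2+\tfrac12|w|^2+c\,d^2 .
\]
Let $\theta:=\int_0^Te^{A(T-t)}q\,dt$. The equation for $q$ gives $\theta'=-x(T)+\int_0^Te^{A(T-t)}Bu\,dt$. Since $x(T)=w+q(T)$ and $w'=\gamma q(T)$, Young's inequality yields
\[
(w^\top\theta)'\le-\tfrac34|w|^2+\tfrac\kappa4\|q\|^2+c\,d^2 .
\]
For large $\Gamma$, the functional $\Gamma\mathcal H+E(x,q)+w^\top\theta$ is equivalent to $\mathcal H$, and its derivative is at most $-\frac\kappa4\|(x,q)\|^2-\frac14|w|^2-\|u\|^2$. The estimate follows. \qed

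\subsection{A proof of Theorem \ref{thm:disc}}\label{app:disc}

Take $\Lambda_1\ge\Lambda_0$, $\delta_1\le\delta$ and $h_1\le1$. Define $M_h:=\eps h\sum K+|q_N|^2+\|\eta\|^2$. Since $|q_k|\le(1+ah)|q_{k+1}|+h|y_k|+h\eps|K_x|$, the proof of \eqref{eq:comp} gives
\begin{equation}\label{eq:dcomp}
\max_k|q_k|^2\le C_0M_h,\qquad M_h\le4V_h
\end{equation}
at every discrete point. In particular $V_h\ge0$.

\emph{Step 1: increments.} Write $\Delta\xi=\xi^+-\xi$, $v:=\Delta u/\vartheta$ and $\omega:=\Delta w/\vartheta=\gamma q_N$. Put $s_k:=y_k+r_k$ and $d_k:=y_k-r_k$, and extend these by $s_{-1}:=-d_0$ and $d_N:=\omega$. The scheme and its boundary conditions give
\[
\Delta x_k=\tfrac\vartheta2(s_{k-1}+d_k),\qquad\Delta q_k=\tfrac\vartheta2(s_{k-1}-d_k),\qquad0\le k\le N .
\]
Hence
\begin{equation}\label{eq:dinc}
\sum_{k=0}^N\bigl(|\Delta x_k|^2+|\Delta q_k|^2\bigr)\le Ch\bigl(\|\eta\|^2+|\omega|^2\bigr)\le CV_h(\xi).
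\end{equation}
By \eqref{eq:dcomp} and \eqref{eq:dinc}, both $L_f|q_k|$ and $L_f|q_k^+|$ are at most $\sigma/2$ when $\delta_1$ is small. So \eqref{eq:mv} holds in each cell, with matrices $A_k,B_k$.

\emph{Step 2: transport of the defects.} Let $\bar s_k:=\frac12(s_k+s_{k-1})$, $\bar d_k:=\frac12(d_k+d_{k+1})$, $\bar\eta:=\frac12(\bar s+\bar d,\bar s-\bar d)$ and $b:=\|\eta-\bar\eta\|$. Substitution gives
\[
\eta^+=\bar\eta+(-\Delta H_x,\Delta f),\qquad
(\Delta x_k,\Delta q_{k+1})=\vartheta\,\bigl(y_k+\bar s_k-s_k,\ r_k-\bar d_k+d_k\bigr).
\]
By \eqref{eq:mv} we can therefore write $\eta^+=\bar\eta+\vartheta e$, where
\begin{equation}\label{eq:de}
e_k=(-A_k^\top r_k,\,A_ky_k)+g_k,\qquad\|g\|\le\sigma\|\eta\|+C(\|v\|+b).
\end{equation}
We have $E_h(\eta)=\frac h4\sum\bigl[(1-\phi_k)|s_k|^2+(1+\phi_k)|d_k|^2\bigr]$. The parallelogram law and summation by parts give
\begin{align*}
\tfrac8h\bigl[E_h(\bar\eta)&+E_h(\eta-\bar\eta)-E_h(\eta)\bigr]\\
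={}&\sum\bigl[(1-\phi_k)(|s_{k-1}|^2-|s_k|^2)+(1+\phi_k)(|d_{k+1}|^2-|d_k|^2)\bigr]\\
={}&\tfrac32|\omega|^2-\phi_0|d_0|^2-(1-\phi_N)|s_{N-1}|^2\\
&-\sum\bigl[(\phi_{k+1}-\phi_k)|s_k|^2+(\phi_k-\phi_{k-1})|d_k|^2\bigr].
\end{align*}
Here we used $\phi_{-1}=0$ and $\phi_{N-1}=\frac12$. For small $h$ we have $\phi_N\le1$. By convexity of $\phi$, both differences in the last sum are at least $h\dot\phi(kh)=2h(\kappa+a\phi_{k-1})$. Since $|s_k|^2+|d_k|^2=2|\eta_k|^2$, we obtain
\[
E_h(\bar\eta)\le E_h(\eta)-\tfrac14b^2+\vartheta\Bigl[\tfrac38|\omega|^2-h\sum(\kappa+a\phi_{k-1})|\eta_k|^2\Bigr].
\]
Expanding the quadratic form $E_h$ and using \eqref{eq:de}, as in Lemma \ref{lem:wave}, gives
\[
E_h(\eta^+)\le E_h(\bar\eta)+\vartheta\Bigl[h\sum a\phi_k|\eta_k|^2+\tfrac32\|\eta\|\|g\|+\tfrac32b\|e\|\Bigr]+\vartheta^2\|e\|^2 .
\]
Add the last two inequalities, and use $\phi_k-\phi_{k-1}\le Ch$, $\frac32\sigma\le\frac\kappa4$ and $\|e\|\le C(\|\eta\|+\|v\|+b)$. By Young's inequality,
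\[
\Delta E_h\le\bigl(Ch-\tfrac14\bigr)b^2+\vartheta\Bigl[\bigl(Ch-\tfrac58\kappa\bigr)\|\eta\|^2+C\bigl(\|v\|^2+|\omega|^2\bigr)\Bigr].
\]
For small $h_1$ this yields
\begin{equation}\label{eq:dE}
\Delta E_h\le\vartheta\Bigl[-\tfrac\kappa2\|\eta\|^2+C\bigl(\|v\|^2+|\omega|^2\bigr)\Bigr].
\end{equation}

\emph{Step 3: the Lagrangian.} Summation by parts gives the analogue of \eqref{eq:taylor},
\begin{align*}
\Delta\cL_h={}&h\sum\bigl[-y_k^\top\Delta x_k+r_k^\top\Delta q_{k+1}+H_u^\top\Delta u_k\bigr]-q_N^\top\Delta w\\
&-\sum\Delta q_{k+1}^\top(\Delta x_{k+1}-\Delta x_k)+\tfrac12|\Delta q_N|^2+\mathcal R ,
\end{align*}
where $|\mathcal R|\le Ch\sum(|\Delta x_k|^2+|\Delta u_k|^2+|\Delta q_{k+1}|^2)$. The projection in \eqref{eq:scheme} gives $H_u^\top\Delta u_k\le-\vartheta|v_k|^2/\gamma$, and $q_N^\top\Delta w=\vartheta|\omega|^2/\gamma$. Bounding the remaining terms by \eqref{eq:dinc} and $\Delta u=\vartheta v$, we find
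\begin{equation}\label{eq:dL}
\Delta\cL_h\le\vartheta\Bigl[C_2\|\eta\|^2+(C_2-\gamma^{-1})\bigl(\|v\|^2+|\omega|^2\bigr)\Bigr].
\end{equation}

\emph{Step 4: conclusion.} The constants in \eqref{eq:dE} and \eqref{eq:dL} do not depend on $\Lambda_1$. Choose $\Lambda_1:=\max\{\Lambda_0,(2C_2+1)/\kappa\}$, and then $\delta_1$ small. We obtain
\[
\Delta V_h\le-\tfrac\vartheta2\Bigl[\|\eta\|^2+\gamma^{-1}\bigl(\|v\|^2+|\omega|^2\bigr)\Bigr].
\]
For $u\in\UU$ and $g\in\R^m$, the function $s\mapsto|u-\Pi(u-sg)|/s$ is nonincreasing on $(0,\infty)$ \cite[Lemma 2.2]{CM}. Since $\vartheta\gamma\le1$, this gives $\|u-\Pi(u-H_u)\|\le\|v\|/\gamma$. The bracket above is therefore at least $\gamma\varrho_h^2$, which proves the dissipation inequality. Its hypotheses are inherited by $\xi^+$, and summation over the iterates gives the remaining claims. \qed

\end{document}
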